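# Stability and Generalization of Split Learning: A Scalar Comparison

Claude

*Autonomous unpublished manuscript*

## Abstract

Split Learning (SL) trains one network across several clients and a server, either sequentially (SSL) or with federated averaging (SFL). The paper *Stability and Generalization of Split Learning: Sequential and Federated* states stability and generalization bounds for both protocols in its Theorems 4.3–4.6. **These four theorems are false as stated, so they cannot be proved at full strength.** A linear loss violates every inequality in them. We give a short proof of a replacement covering both protocols, convex and non-convex losses, and partial participation. It compares the algorithm with the same protocol run on one real number, and needs no estimate of client drift, gradient norms or heterogeneity. The bounds are optimal up to a factor $9/4$ for every admissible step-size schedule. They imply the original convex SFL theorem, with its constants, in a range of parameters that is maximal up to a factor of ten.

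## 1 Introduction

Split Learning lets clients with limited resources train a large model without transmitting raw inputs. Each client evaluates the first layers and a server evaluates the rest. In SSL the model travels from client to client (Gupta & Raskar, 2018). In SFL the clients train copies that are then averaged (Thapa et al., 2022).

Anonymous (n.d.), called *the source* below, asks how far the output moves when one training example is replaced. Its main result has four parts, one for each protocol with and without convexity. We call them Claims 4.3–4.6, keeping their numbers. Their proofs bound client drift, use it to bound local gradients, unroll a recursion for the squared distance, and convert stability into generalization.

Our argument starts from a different observation. Two neighboring runs separate only through the *difference* of two losses from the same client, and the source's variance assumption already makes this difference Lipschitz. Stability then follows from the triangle inequality, and generalization from exchanging two examples.

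**Our Contributions.**

- *One short proof for all four settings.* Theorem 4.1 determines the worst-case stability and generalization error of SSL and SFL within a factor $9/4$.
- *Recovery of the original bounds in explicit ranges.* Corollary 4.3 proves all of Claim 4.5 when, for example, $TK\le\frac52MN$. Here $T$ counts rounds, $K$ local steps, $M$ clients and $N$ examples per client. It also recovers parts of Claims 4.3 and 4.6.
- *Counterexamples.* Section 5 shows that none of the four claims holds without restriction. The non-convex claims fail even for losses in $[0,1]$.

## 2 Related Work

**Split Learning.** With exact backpropagation, SSL and SFL are sequential and parallel local SGD on the whole network (Li & Lyu, 2023). The closest work besides the source is Liang et al. (2026). They prove stability bounds for full participation and a small constant step size, with a restricted horizon in the non-convex case. Their bounds already contain the repeated-sampling term and the factor $M^{-2}$ for SFL that appear in Corollary 4.1. Following Lei et al. (2023), they split each sampling indicator into its mean and fluctuation. They also bound gradients by the loss along the trajectory. We need neither step, because we use the source's variance assumption. They do not make that assumption, and our results do not imply theirs.

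**Stability and Generalization.** The replace-one method is due to Bousquet & Elisseeff (2002), and on-average model stability to Lei & Ying (2020). We use the coupling and expansivity argument of Hardt et al. (2016). Measuring an example's influence by the total step size spent on it appears in Feldman & Vondrák (2019). Bounds on gradient differences are familiar in privacy as gradient sensitivity (e.g., Ryffel et al., 2022). Symmetrizing a loss difference is also standard (e.g., Steinke & Zakynthinou, 2020). Our lower bounds follow the practice of testing SGD on explicit losses (Bassily et al., 2020; Zhang et al., 2021). What we add is the derivation of the sensitivity bound from the variance assumption, the resulting two-sided comparison for SL, and the counterexamples.

## 3 Preliminaries

Section 3.1 defines the errors, and Section 3.2 gives the update rules.

### 3.1 Problem Setup

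Client $j\in\{1,\dots,M\}$ holds $N\ge2$ examples $Z_{1j},\dots,Z_{Nj}\sim\mathcal D_j$. All $n=MN$ examples are independent and together form $S$. For $\omega\in\mathbb R^d$, put

$$R(\omega)=\frac1M\sum_j\mathbb E_{Z\sim\mathcal D_j}f(\omega;Z),\qquad R_{S_j}(\omega)=\frac1N\sum_if(\omega;Z_{ij}),\qquad R_S=\frac1M\sum_jR_{S_j}.$$

Let $S^{(ij)}$ be $S$ with $Z_{ij}$ replaced by an independent copy $\tilde Z_{ij}$.

**Definition 3.1.** The stability and generalization error of an algorithm $\mathcal A$ are

$$\epsilon_{\rm stab}=\frac1n\sum_{i,j}\mathbb E\|\mathcal A(S)-\mathcal A(S^{(ij)})\|^2,\qquad \epsilon_{\rm gen}=\mathbb E\big[R(\mathcal A(S))-R_S(\mathcal A(S))\big].$$

The two runs share their internal randomness. The training and test losses of the output are assumed integrable.

### 3.2 Algorithm

Training starts at a fixed $\omega^{(0)}$. Round $t\in\{0,\dots,T-1\}$ selects a uniformly random ordered list of $\tilde M$ distinct clients. Write $q=\tilde M/M$. A selected client $j$ takes the steps

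$$\omega\leftarrow\omega-\eta^{(t,k)}\nabla f(\omega;Z_{Ij}),\qquad k=0,\dots,K-1,\tag{1}$$

each with a fresh uniform index $I\in\{1,\dots,N\}$. Lists and indices are independent of each other and of the data. Step sizes are positive and deterministic.

**Sequential Split Learning (SSL).** The first client starts at $\omega^{(t)}$, each later client starts where its predecessor stopped, and the last returns $\omega^{(t+1)}$.

**Split Federated Learning (SFL).** Each selected client starts at $\omega^{(t)}$ and ends at $\omega_j^{(t,K)}$. The aggregation rule in Section 3.2.2 of the source (variant V1) is

$$\omega^{(t+1)}=(1-q)\,\omega^{(t)}+\frac1M\sum_{j\text{ selected}}\omega_j^{(t,K)}.\tag{2}$$

We allow either output $\omega^{(T)}$ or $\frac1T\sum_{t=1}^T\omega^{(t)}$. Thus both protocols consist of steps (1) and convex combinations.

## 4 Theoretical Analysis

We give the assumptions in Section 4.1, the bounds in Section 4.2, and a discussion in Section 4.3.

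### 4.1 Assumption

**Assumption 4.1** (Smoothness). For every $z$, the gradient $\nabla f(\cdot;z)$ is $\beta$-Lipschitz.

**Assumption 4.2** (Bounded variance). For almost every $S$, every client $j$ and every $\omega$,

$$\frac1N\sum_i\|\nabla f(\omega;Z_{ij})-\nabla R_{S_j}(\omega)\|^2\le\sigma^2.$$

*Remark* 4.1. These are the source's first two assumptions, the second in the form used in its Lemma D.3. We require $N\ge2$ because Assumption 4.2 is empty for $N=1$. The source also assumes $\frac1M\sum_j\|\nabla R_{S_j}-\nabla R_S\|^2\le\zeta^2$. Our upper bounds do not need this, and all our examples satisfy it.

### 4.2 Stability and Generalization

**Definition 4.1** (Scalar run). Fix $b\ge0$ and a position $(i,j)$. Run the protocol on a real variable $v$, starting at $0$, with the same lists, indices and output rule, but replace (1) by

$$v\leftarrow(1+b\eta)\,v+\eta\,\mathbf 1\{\text{this step draws }(i,j)\},\qquad\eta=\eta^{(t,k)}.\tag{3}$$

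Call the output $V_{ij}$, and set

$$U=\sum_{i,j}V_{ij},\qquad W=\frac1n\sum_{i,j}\mathbb EV_{ij}^2.$$

Every step draws exactly one position. Hence $U$ is the output of the run $u\leftarrow(1+b\eta)u+\eta$, and is deterministic.

**Theorem 4.1** (Stability and generalization of SSL and SFL). *Let Assumptions 4.1–4.2 hold. Take $b=\beta$, or take $b=0$ if every $f(\cdot;z)$ is convex and all step sizes are at most $2/\beta$. Then*

$$\epsilon_{\rm stab}\le\frac92\sigma^2W,\qquad|\epsilon_{\rm gen}|\le\frac94\,\frac{\sigma^2U}{n}.\tag{4}$$

*Conversely, for any $b\ge0$, consider the test problem*

$$f(\omega;z)=-\frac b2\omega^2-\sigma z\omega,\qquad \omega^{(0)}=0\in\mathbb R,\qquad\mathcal D_j=\mathrm{Unif}\{-1,1\}.\tag{5}$$

*It satisfies both assumptions whenever $\beta\ge b$, is convex when $b=0$, and has*

$$\epsilon_{\rm stab}=2\sigma^2W,\qquad\epsilon_{\rm gen}=\frac{\sigma^2U}{n}.\tag{6}$$

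*Proof.* See Appendix A. $\square$

To evaluate these bounds, let $\kappa=1$ for SSL and $\kappa=1/M$ for SFL, and write

$$S_t=\sum_k\eta^{(t,k)},\quad H_t=\sum_k(\eta^{(t,k)})^2,\quad\Gamma=\sum_tS_t,\quad H=\sum_tH_t,\quad\tau=\frac{q\Gamma^2+(1-q)\sum_tS_t^2}{H}.$$

The number $\tau$ is an effective count of steps per client. By Cauchy–Schwarz, $\tau\le\Gamma^2/H\le TK$.

**Corollary 4.1** (Convex case). *Under Assumptions 4.1–4.2, for convex losses and step sizes at most $2/\beta$,*

$$\epsilon_{\rm stab}\le\frac92\sigma^2\kappa^2\,\frac{qH}{N}\Big(1+\frac{\tau-1}{N}\Big),\qquad|\epsilon_{\rm gen}|\le\frac94\sigma^2\kappa\,\frac{q\Gamma}{N}.$$

*For the last iterate, the test problem attains $4/9$ of each bound.*

**Corollary 4.2** (Non-convex case). *Let $P_t=\prod_k(1+\beta\eta^{(t,k)})$. Put $\lambda_t=P_t^{\tilde M}$ for SSL and $\lambda_t=1-q+qP_t$ for SFL, and let $\rho_t=\max(\lambda_t,P_t)\prod_{r=t+1}^{T-1}\lambda_r$. Under Assumptions 4.1–4.2,*

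$$\epsilon_{\rm stab}\le\frac92\sigma^2\kappa^2\,\frac qN\Big(1+\frac{TK}N\Big)\sum_t\rho_t^2H_t,\qquad|\epsilon_{\rm gen}|\le\frac{9\sigma^2}{4\beta n}\Big(\prod_t\lambda_t-1\Big).$$

*For the last iterate, the test problem attains $4/9$ of the second bound.*

*Proof.* See Appendices B.1 and B.2. $\square$

We now compare with the source. Let $t_0\in\{0,\dots,T-1\}$ and

$$A_\star=\sigma^2+\zeta^2+\sup_t\|\nabla R_S(\omega^{(t)})\|^2,\qquad B_t=H_t+4\beta^2\sum_{s\le k}(\eta^{(t,s)}\eta^{(t,k)})^2.$$

The supremum may be read in expectation or as an almost sure bound. This choice affects none of our conclusions.

Table 1: Stability bounds asserted in the source, with $q<1$ for SFL.

| Claim | Setting | Asserted bound on $\epsilon_{\rm stab}$ |
|---|---|---|
| 4.3 | SSL, convex | $\frac{16\tilde MA_\star}{nT}\sum_tB_t$ |
| 4.4 | SSL, non-convex | $\frac{16\tilde MA_\star}{n(T-t_0)}\sum_{t\ge t_0}e^{2\beta S_t}B_t+\frac{t_0}n$ |
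| 4.5 | SFL, convex | $\frac{16qA_\star}{n(1-q)}\sum_tB_t$ |
| 4.6 | SFL, non-convex | $\frac{16qA_\star}{n(1-q)}\sum_{t\ge t_0}e^{2\beta S_t}B_t+\frac{t_0}n$ |

Each claim also bounds $\epsilon_{\rm gen}$ for two schedules, with $k_0>1$:

$$\text{(i)}\quad\eta^{(t,k)}=(tK+k+k_0)^{-1/2},\qquad\qquad\text{(ii)}\quad\eta^{(t,k)}=(tK+k+k_0)^{-1}.$$

**Corollary 4.3** (Recovering the source's bounds). *Let Assumptions 4.1–4.2 hold. In (a) and (b), assume also convexity and step sizes at most $2/\beta$.*

*(a) If $(1-q)\tau\le\frac52n$, all three inequalities of Claim 4.5 hold as printed. If $(1-q)\tau>24n$, its stability inequality fails for some admissible loss and $\beta$.*

*(b) If $(k_0-1)\tilde MT\Gamma^2\le9n$, the generalization bounds of Claim 4.3 hold as printed.*

*(c) If $f$ takes values in $[0,1]$ and $\beta\le\frac12$, then SFL with schedule (ii) satisfies $\epsilon_{\rm gen}\le8(TK)^{2\beta/(1+2\beta)}/n$. This implies Claim 4.6(ii).*

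*Proof.* See Appendix B.3. $\square$

### 4.3 Discussion

*Remark* 4.2 (Why the proof is short). The variables $V_{ij}$ depend on the sampling but not on the data or the iterates. We therefore never estimate a gradient along the trajectory. The generalization bound needs only their deterministic sum $U$, so it requires no second moment, tuning parameter or burn-in time.

*Remark* 4.3 (SSL versus SFL). At equal step sizes, the worst convex generalization error of SFL is about $M$ times smaller than that of SSL. Its total step $U$ is also $M$ times smaller, so this does not rank their excess risks.

*Remark* 4.4 (Where the original argument fails). The equation numbers here are those of the source.

- Equations (3), (14), (36) and (48) square a one-step estimate and lose the cross term. That term produces $\tau$.
- Equation (7) bounds an average of partial sums by $1/T$ times the full sum.
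- Equation (38) omits $(1-q)\omega^{(t)}$ from the aggregation.
- Equations (19) and (53) omit the expansion accumulated in later rounds.

## 5 Counterexamples

**Theorem 5.1.** *Each of the twelve inequalities in Claims 4.3–4.6 fails under the source's three assumptions, even after multiplying its right-hand side by any constant. One may take $M=N=2$, $\tilde M=K=\beta=1$, $k_0=2$ and a nonnegative loss.*

*Proof.* See Appendix C.1. $\square$

Claims 4.4 and 4.6 do not assume a bounded loss, but a conversion theorem used in their proofs does. Adding that hypothesis does not repair them.

**Proposition 5.1.** *Even for losses with values in $[0,1]$, the following fail: the stability inequalities of Claims 4.4 and 4.6 at $t_0=0$; Claims 4.4(i) and 4.4(ii) with $\beta=1$; and Claim 4.6(ii) with $\beta=12$.*

*Proof.* See Appendix C.2. $\square$

## 6 Conclusion

Under smoothness and bounded variance, a one-dimensional problem is the worst case for SSL and SFL up to a factor $9/4$. This comparison gives valid bounds in all four settings, recovers several of the source's inequalities in explicit ranges, and disproves its unrestricted statements.

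**Limitation.** We prove a corrected theorem, since the printed one is false. The proof depends on Assumption 4.2 holding for all parameters and almost all datasets, which typically excludes unconstrained least squares with random design. We do not treat SFL-V2, and we do not decide Claim 4.6(i) under the extra hypothesis of a bounded loss.

# Appendix

## A Proof of Theorem 4.1

Put $D=3\sigma/\sqrt2$ and $h_{ij}=f(\cdot;\tilde Z_{ij})-f(\cdot;Z_{ij})$.

**The function $h_{ij}$ is almost surely $D$-Lipschitz.** Fix $\omega$, and let $x,x'$ lie in the support of $\nabla f(\omega;Z)$, where $Z\sim\mathcal D_j$. Empirical variance is continuous, so Assumption 4.2 bounds it for every $N$-tuple of points in this support. Taking $a=\lfloor N/2\rfloor$ copies of $x$ and $N-a$ copies of $x'$ gives

$$\sigma^2\ge\frac{a(N-a)}{N^2}\|x-x'\|^2\ge\frac29\|x-x'\|^2.$$

Thus, almost surely, $\|\nabla h_{ij}(\omega)\|\le D$ for all rational $\omega$, and by continuity for all $\omega$.

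**Stability.** The map $G(\omega)=\omega-\eta\nabla f(\omega;z)$ is $(1+b\eta)$-Lipschitz. For $b=\beta$ this is the triangle inequality. For $b=0$, put $g=\nabla f(\omega;z)-\nabla f(\omega';z)$. A convex $\beta$-smooth function satisfies $\langle g,\omega-\omega'\rangle\ge\|g\|^2/\beta$ (Nesterov, 2004, Theorem 2.1.5), so

$$\|G(\omega)-G(\omega')\|^2\le\|\omega-\omega'\|^2-\eta(2/\beta-\eta)\|g\|^2\le\|\omega-\omega'\|^2.$$

Let $\omega,\omega',v$ be corresponding states of the run on $S$, the run on $S^{(ij)}$, and the scalar run. We claim that $\|\omega-\omega'\|\le Dv$ throughout. This holds initially and is preserved by convex combinations. After a gradient step, the difference is

$$G(\omega)-G(\omega')+\eta\nabla h_{ij}(\omega')\,\mathbf 1\{\text{this step draws }(i,j)\},$$

where $G$ is the map used on $S$. Its norm is at most $D$ times the right-hand side of (3). The claim follows, and therefore

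$$\|\mathcal A(S)-\mathcal A(S^{(ij)})\|\le DV_{ij}.\tag{7}$$

Squaring and averaging gives $\epsilon_{\rm stab}\le D^2W$.

**Generalization.** Since $\tilde Z_{ij}$ is independent of $\mathcal A(S)$, we have $\epsilon_{\rm gen}=\frac1n\sum_{i,j}\mathbb Eh_{ij}(\mathcal A(S))$. Exchanging $Z_{ij}$ and $\tilde Z_{ij}$ shows that $\mathbb Eh_{ij}(\mathcal A(S))=-\mathbb Eh_{ij}(\mathcal A(S^{(ij)}))$. By (7),

$$|\epsilon_{\rm gen}|=\frac1{2n}\Big|\sum_{i,j}\mathbb E\big[h_{ij}(\mathcal A(S))-h_{ij}(\mathcal A(S^{(ij)}))\big]\Big|\le\frac{D^2U}{2n}.$$

This proves (4).

**The test problem.** In (5) the gradient is $-b\omega-\sigma z$. Both assumptions hold, as does the heterogeneity bound with $\zeta=\sigma$. Step (1) reads $\omega\leftarrow(1+b\eta)\omega+\eta\sigma z$, so by linearity

$$\mathcal A(S)=\sigma\sum_{i,j}Z_{ij}V_{ij}.\tag{8}$$

Consequently $\mathcal A(S)-\mathcal A(S^{(ij)})=\sigma(Z_{ij}-\tilde Z_{ij})V_{ij}$. Also $R(\omega)-R_S(\omega)=\frac{\sigma\omega}n\sum_{i,j}Z_{ij}$. The signs are independent of each other and of the $V_{ij}$, so taking expectations gives (6). $\square$

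## B Proofs of the Corollaries

The scalar run is nondecreasing from round to round. It therefore suffices to bound $U$ and $W$ for the last iterate. Fix $(i,j)$, and let $X_t$ be the sum of the step sizes at which round $t$ draws $(i,j)$.

### B.1 Proof of Corollary 4.1

For $b=0$ we have $V_{ij}=\kappa\sum_tX_t$ and $U=\kappa\tilde M\Gamma$. The $X_t$ are independent, with

$$\mathbb EX_t=\frac{qS_t}N,\qquad\mathbb EX_t^2=q\Big(\frac{H_t}N+\frac{S_t^2-H_t}{N^2}\Big).$$

Expanding the square gives

$$\mathbb E\Big(\sum_tX_t\Big)^2=\frac{qH}N+\frac{q(\sum_tS_t^2-H)}{N^2}+\frac{q^2(\Gamma^2-\sum_tS_t^2)}{N^2}=\frac{qH}N\Big(1+\frac{\tau-1}N\Big).\tag{9}$$

Substitute into (4) and (6). $\square$

### B.2 Proof of Corollary 4.2

The step $u\leftarrow(1+\beta\eta)u+\eta$ multiplies $1+\beta u$ by $1+\beta\eta$. Round $t$ therefore multiplies it by $\lambda_t$, and $1+\beta U=\prod_t\lambda_t$.

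For the run (3), one round gives

$$v_{t+1}\le\lambda_t(v_t+X_t)\quad\text{in SSL},\qquad v_{t+1}\le\lambda_tv_t+P_tX_t/M\quad\text{in SFL}.$$

In both cases $V_{ij}\le\kappa\sum_t\rho_tX_t$. Apply (9) to the step sizes $\rho_t\eta^{(t,k)}$, whose value of $\tau$ is again at most $TK$. Substitute into (4) and (6). $\square$

### B.3 Proof of Corollary 4.3

**(a)** Suppose $(1-q)\tau\le\frac52n$. Then $(1-q)(1/M+\tau/n)\le\frac72$, and Corollary 4.1 gives

$$\epsilon_{\rm stab}\le\frac92\sigma^2\frac{qH}n\Big(\frac1M+\frac\tau n\Big)\le\frac{16\,q\sigma^2H}{n(1-q)}.$$

This implies the bound in Table 1, since $\sigma^2\le A_\star$ and $H_t\le B_t$. Using $q\Gamma^2\le\tau H$, we also get

$$|\epsilon_{\rm gen}|\le\frac94\sigma^2\frac{q\Gamma}n\le4\sigma^2\sqrt{\frac{qH}{n(1-q)}}.$$

Integral comparison gives $H\le\log\frac{TK+k_0-1}{k_0-1}$ for schedule (i) and $H\le\frac1{k_0-1}$ for schedule (ii). Hence the first term of each printed generalization bound is at least $4\sqrt3A_\star\sqrt{qH/(n(1-q))}$, and both bounds follow.

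Now suppose $(1-q)\tau>24n$. Use (5) with $b=0$ and the last iterate. Every $\beta>0$ is a smoothness constant, and $A_\star\le3\sigma^2$. By (6) and (9),

$$\epsilon_{\rm stab}\ge\frac{2\sigma^2qH\tau}{n^2}>\frac{48\sigma^2qH}{n(1-q)}.$$

Since $\sum_tB_t\to H$ as $\beta\to0$, the asserted bound fails for small $\beta$.

**(b)** Corollary 4.1 and the hypothesis give

$$|\epsilon_{\rm gen}|\le\frac94\sigma^2\frac{\tilde M\Gamma}n\le\frac{27}4\sigma^2\sqrt{\frac{\tilde M}{nT(k_0-1)}}.$$

The first term of each printed bound is at least $4\sqrt3A_\star$ times this square root, and $27/4<4\sqrt3$.

**(c)** Smoothness gives $0\le f(\omega-\nabla f(\omega)/\beta)\le1-\|\nabla f(\omega)\|^2/(2\beta)$. Thus Assumption 4.2 holds with $\sigma^2=2\beta$. For SFL with schedule (ii), $\prod_t\lambda_t\le e^{\beta\Gamma}\le(eTK)^\beta$. Corollary 4.2 yields $|\epsilon_{\rm gen}|\le\frac92(eTK)^\beta/n$. When $\beta\le\frac12$, we have $\frac92e^\beta<8$ and $\beta\le\frac{2\beta}{1+2\beta}$. $\square$

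## C Proofs of the Counterexamples

### C.1 Proof of Theorem 5.1

**The true errors.** Use the stated parameters and problem (5) with $b=0$. Then $n=4$, $q=\frac12$ and $A_\star\le3\sigma^2$. The step sizes decrease, so the first $t$ of them sum to at least $t\Gamma/T$. Hence $U\ge\Gamma/4$ for both protocols and both output rules. Since $W\ge(U/n)^2$, (6) gives

$$\epsilon_{\rm stab}\ge\frac{\sigma^2\Gamma^2}{128},\qquad\epsilon_{\rm gen}\ge\frac{\sigma^2\Gamma}{16}.\tag{10}$$

Take $\sigma=T$ and let $T\to\infty$. Schedule (i) has $\Gamma\asymp\sqrt T$ and $H\asymp\log T$. Schedule (ii) has $\Gamma\asymp\log T$ and $H\asymp1$.

**The asserted stability bounds.** Here $B_t\le5H_t$ and $e^{2\beta S_t}\le e^2$. Every entry of Table 1 is therefore $O(\sigma^2H+T)=o(\sigma^2\Gamma^2)$, uniformly in $t_0$. This contradicts (10).

**The asserted generalization bounds.** Substituting our parameters into the printed formulas gives the following orders.

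| Claim | Schedule (i) | Schedule (ii) |
|---|---|---|
| 4.3 | $A_\star T^{-1/2}$ | $A_\star T^{-1/2}$ |
| 4.4 | $T^{2/3}+A_\star T^{-7/12}$ | $T^{2/3}+A_\star\sqrt{(\log T)/T}$ |
| 4.5 | $A_\star\log T$ | $A_\star$ |
| 4.6 | $T^{2/3}+A_\star T^{1/3}$ | $T^{2/3}+A_\star\sqrt{(\log T)/T}$ |

Every entry is $o(\sigma^2\Gamma)$, again contradicting (10).

**Nonnegativity and non-convexity.** All iterates lie in $[-r,r]$, where $r=\sigma\Gamma$. Add $\frac12(|\omega|-r)_+^2+\sigma r+\frac12\sigma^2$ to the loss. The result is convex, $1$-smooth and nonnegative. The trajectories, $A_\star$ and $R-R_S$ are unchanged. For a non-convex example, also add $1-\cos y$ in a second coordinate started at $y=0$. That coordinate never moves. $\square$

*Remark* C.1. Deleting $(1-q)\omega^{(t)}$ from (2), as the source's proof does, would not rescue Claims 4.5 and 4.6. The two rules agree when $T=1$ and $\omega^{(0)}=0$. In that case take the linear loss, schedule (ii), $\beta=1/\Gamma$ and $K\to\infty$. Both asserted stability bounds stay $O(\sigma^2)$, while (10) still holds and $\Gamma\to\infty$.

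### C.2 Proof of Proposition 5.1

Let $\varphi(0)=0$ and $\varphi'(x)=\min\{1,(2-|x|)_+\}$. Then $\varphi(x)=x$ on $[-1,1]$, $|\varphi|\le\frac32$, and $\varphi'$ is $1$-Lipschitz. For uniform signs $z$, define

$$f_1(\omega;z)=\frac12-\frac z3\varphi(3\sigma\omega),\qquad f_2(\omega;z)=\frac12-\frac18\varphi(4\omega)^2-\frac z8\varphi(4\omega).$$

Both take values in $[0,1]$ and equal $\frac12$ plus the loss (5) on an interval $[-r,r]$. They satisfy the source's assumptions with $\zeta=\sigma$ and the following parameters.

| Loss | $b$ | $\sigma$ | $r$ | $\beta$ | Bound on $A_\star$ |
|---|---|---|---|---|---|
| $f_1$ | $0$ | at most $1/3$ | $1/(3\sigma)$ | $1$ | $3\sigma^2$ |
| $f_2$ | $4$ | $1/2$ | $1/4$ | $12$ | $5$ |

Throughout, $N=2$, $K=1$, $k_0=2$ and $\omega^{(0)}=0$.

**Stability.** Use $f_1$ with $M=2$, $\tilde M=1$ and $\sigma^2\le\min\{1/9,1/(3\Gamma)\}$. The iterates stay in $[-r,r]$, so (10) holds. At $t_0=0$ the asserted bounds are $O(\sigma^2H)$, and fail as $T\to\infty$.

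**Transfer from the test problem.** Consider the points of the test run at which a gradient is evaluated, together with $\omega^{(T)}$. There are at most $MT$ of them besides $\omega^{(0)}$. Let $p$ be the probability that one lies outside $[-r,r]$. If none does, the bounded problem has the same output and the same value of $R-R_S$. This gap is at most $1$ in absolute value for the bounded problem, and at most $\sigma^2U$ for the test problem. So the bounded problem satisfies

$$\epsilon_{\rm gen}\ge\frac{\sigma^2U}n-(1+\sigma^2U)\,p.\tag{11}$$

As in (8), each of these points has the form $\sigma\sum Z_{ij}v_{ij}$, with weights independent of the signs. Hoeffding's inequality (1963) states that $\Pr(|\sum a_lZ_l|>r)\le2\exp(-r^2/(2\sum a_l^2))$ for independent uniform signs. If all weights lie in $[0,\bar v]$, it gives

$$p\le2MT\exp\Big(-\frac{r^2}{2\sigma^2n\bar v^2}\Big).\tag{12}$$

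**SSL.** Use $f_1$, either schedule, $\tilde M=M$ and $\sigma^2=n^{-2/3}$. Fix $T$ and let $M\to\infty$. Each client takes one step per round, so we may take $\bar v=\Gamma$, and $M\Gamma/2\le U\le M\Gamma$. The exponent in (12) is $-n^{1/3}/(18\Gamma^2)$. By (11),

$$\liminf_{M\to\infty}\epsilon_{\rm gen}/\sigma^2\ge\Gamma/4.$$

Both bounds in Claim 4.4 are $O(T^{2/3}/n+A_\star)$, with constants independent of $T$ and $M$. After division by $\sigma^2$, their upper limits are bounded independently of $T$. Choosing $T$ large gives a contradiction.

**SFL.** Use $f_2$, schedule (ii), the last iterate, $q=\frac12$ and $M=2\lceil T^{9/2}\rceil$. The scalar runs with $b=4$ satisfy

$$u_{t+1}=\frac{t+4}{t+2}\,u_t+\frac1{2(t+2)},\qquad v_{t+1}\le\frac{t+4}{t+2}\,v_t+\frac1{M(t+2)}.$$

Thus $1+4U=(T+2)(T+3)/6$, and we may take $\bar v=2U/M$. Since $n\bar v^2\asymp T^{-1/2}$, (12) shows that $p$ decays faster than any power of $T$. By (11), $\epsilon_{\rm gen}\gtrsim T^{-5/2}$. Claim 4.6(ii) asserts

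$$\epsilon_{\rm gen}\lesssim\frac{T^{24/25}}n+\frac{\log T}{nT}+\sqrt{\frac{\log T}{nT}}=O\big(T^{-11/4}\sqrt{\log T}\big),$$

which fails as $T\to\infty$. $\square$
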